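# A Short Proof of Consistent Group Identification and Asymptotic Normality for the Adaptive PACS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Penalized regression can discard unimportant predictors while merging those whose effects agree in magnitude. Sharma, Bondell and Zhang showed that their adaptive PACS procedure does both consistently, and has the limiting distribution of least squares on the true model. We give a short proof of this theorem by using one elementary inequality twice. The estimate is compared first with the regression of its own fitted values on the true design, and then with the regression of the response on that design. The proof uses no limiting objective function, derivative, subgradient or preliminary rate of convergence, and the full design matrix may be singular.

KEY WORDS: Adaptive weights; Exact penalty; Group identification; Oracle properties; Projection; Variable selection.

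## 1 Introduction

A regression model is easier to interpret when irrelevant predictors are removed and predictors with a common effect are combined. Many penalties are designed to find this structure from the data. Their asymptotic analysis is complicated by the fact that the estimates of interest lie where the penalty is not differentiable.

We work with the linear model
$$\mathbf y=X\beta+\epsilon,\qquad E(\epsilon)=0,\quad Var(\epsilon)=\sigma^2I,$$
where $X$ is a nonrandom $n\times p$ matrix, and $p$ and $\beta$ stay fixed as $n$ grows. Deleting the predictors with zero coefficients, and adding with appropriate signs those whose coefficients have equal magnitude, gives the oracle model $\mathbf y=X_o\beta^*+\epsilon$. A procedure has the oracle property, in the sense of Fan and Li (2001), if it identifies this model consistently and estimates $\beta^*$ with the limiting distribution of least squares on $X_o$. Zou (2006) obtained such a property for variable selection by means of adaptive weights, and Bondell and Reich (2009) did so for collapsing factor levels. Sharma, Bondell and Zhang (2010) introduced Pairwise Absolute Clustering and Sparsity (PACS). Its oracle property is their main result, Theorem 1.

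Their proof follows the approach of Knight and Fu (2000) and Zou (2006). It finds the limit of a rescaled objective function, which takes infinite values, and passes to the limit of the minimizers by convexity. Zero coefficients, zero differences and zero sums are then treated as three cases. This part orders the estimates and reparameterizes the model so that the objective can be differentiated.

Other methods are available. The shortest related proof that we know is that of Ghosh, Gupta and Ghosh (2026, Theorem 5.1 and Proposition 5.2); see also Amann and Schneider (2018). It establishes a rate of convergence, uses the rate to exclude each null coefficient, and then solves a stationarity equation. It concerns penalties on single coefficients, and its first step uses a positive definite limit for the whole of $X^TX/n$. For penalties on general linear combinations, Lee, Sun and Taylor (2015) analyze a restricted penalized problem, construct a dual certificate, and show that the certificate controls every solution of the original problem. For concave grouping penalties, Ke, Fan and Wu (2015) and Ma and Huang (2017) compare a coefficient vector with its within-group averages in a small neighborhood of the truth.

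Our aim is a proof that needs none of this preparation. We keep the idea of comparing the estimate with a point of the true model, but obtain that point by regression. The term that would otherwise require a preliminary rate is then exactly zero. Section 2 sets out the procedure and a finite sample bound. Section 3 gives the oracle properties, Section 4 extends the argument to generalized linear models, and Section 5 is a discussion. All proofs are in the Appendix.

## 2 Pairwise Absolute Clustering and Sparsity

### 2.1 Methodology

Throughout, $\|\cdot\|$ denotes the Euclidean norm or the corresponding operator norm. Let $M$ be the $p^2\times p$ matrix whose rows $m_i^T$ produce from $b\in\mathbb R^p$ the coefficients $b_j$, the differences $b_k-b_j$ and the sums $b_k+b_j$, for $j<k$. Given $\lambda_n>0$ and weights $w_i\in(0,\infty]$, a PACS estimate $\hat\beta$ is any minimizer of
$$Q(b)=\|\mathbf y-Xb\|^2+\lambda_n\sum_i w_i|m_i^Tb|,\tag{1}$$
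where $\infty\cdot0=0$. A minimizer exists because $Q$ is lower semicontinuous, coercive and finite at zero. The true and estimated structures are
$$\mathcal A=\{i:m_i^T\beta\ne0\},\qquad \mathcal A_n=\{i:m_i^T\hat\beta\neq0\}.$$

Let $M_0$ consist of the rows of $M$ with $i\notin\mathcal A$, and let $S=\{b:M_0b=0\}$. Each distinct nonzero value $\beta^*_g$ of the $|\beta_j|$, $g=1,\dots,p_o$, defines a group of predictors. A vector $b$ lies in $S$ precisely when it vanishes wherever $\beta$ does and $\mathrm{sgn}(\beta_j)b_j$ is constant on each group. A basis of $S$ is therefore given by the columns of the $p\times p_o$ matrix $B$ with $B_{jg}=\mathrm{sgn}(\beta_j)$ if $|\beta_j|=\beta_g^*$, and $B_{jg}=0$ otherwise.

The oracle design is $X_o=XB$. The matrix $A^*=(B^TB)^{-1}B^T$ takes signed averages within groups, so that $A^*B=I$ and $A^*\beta=\beta^*$.

### 2.2 The Role of the Weights

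The weights enter the argument through two numbers,
$$s=\lambda_n\min_{i\notin\mathcal A}w_i,\qquad t=\lambda_n\sum_{i\in\mathcal A}w_i\|m_i\|.\tag{2}$$
The part of the penalty indexed outside $\mathcal A$ is zero on $S$, and is at least $s\|M_0b\|$ at every $b$. By the triangle inequality, the part indexed by $\mathcal A$ changes by at most $t\|d\|$ when $b$ is replaced by $b+d$.

### 2.3 Regression on the Oracle Design

Suppose that $X_o$ has full column rank, and put
$$G=B(X_o^TX_o)^{-1}X_o^T,\qquad K=\|(I-GX)M_0^-\|,$$
where $M_0^-$ is the Moore-Penrose inverse of $M_0$. The vector $Gu\in S$ holds the coefficients from the regression of $u$ on the oracle design. Since $GXB=B$ and $XG$ is the hat matrix of $X_o$,
$$GXa=a\quad\text{and}\quad (u-XGu)^TXa=0\qquad\text{for all }a\in S\text{ and all }u.\tag{3}$$
To include the two extreme cases, take $G=0$ if $\beta=0$, and take $M_0=0$ and $s=\infty$ if $\mathcal A$ contains every index.

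**Proposition 1.** *Let $\mathbf y=X\beta+\epsilon$, where $X$ and $\epsilon$ are arbitrary except that $X_o$ has full column rank. Suppose that $t<\infty$ and*
$$K(2\|X^T\epsilon\|+t)<s.\tag{4}$$
*Then every minimizer of (1) satisfies $M_0\hat\beta=0$ and $\|\hat\beta-G\mathbf y\|\le t\|G\|^2$.*

### 2.4 Geometric Interpretation

Moving from a point $b\in S$ to $\hat\beta=b+d$ changes the residual sum of squares by
$$\|Xd\|^2-2\epsilon^TXd-2(\beta-b)^TX^TXd.$$
If $b$ is obtained from $\hat\beta$ by deleting null coefficients and averaging within groups, the last term can be of order $n\|\beta-b\|\|d\|$. One must then know in advance how close the estimate is to $\beta$. We instead take $b=GX\hat\beta$, so that $Xb$ is the orthogonal projection of the fitted values on the column space of $X_o$. The last term vanishes wherever $\hat\beta$ may be. Under (4), leaving $S$ along $d$ then costs more than it can gain.

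The ingredients are classical. Comparison of objective values gives the "basic inequality" of LASSO theory (Bühlmann and van de Geer, 2011). That a steep enough penalty enforces a constraint is the exact penalty principle (Clarke, 1983). The matrix $I-GX$ performs the partial regression of Frisch and Waugh (1933). Its transpose appears in the irrepresentable conditions of Zhao and Yu (2006) and Lee, Sun and Taylor (2015), and (4) is a condition of that kind. Those authors use the matrix to verify optimality conditions, whereas we use it to choose the point of comparison.

## 3 Oracle Properties

The adaptive PACS uses the weights $w_i=v_i/|m_i^T\tilde\beta|$, where $\tilde\beta-\beta=O_p(n^{-1/2})$ and the positive constants $v_i$ converge to limits in $(0,\infty)$. As in Sharma, Bondell and Zhang (2010), we assume that the predictors are standardized and that $X_o^TX_o/n\to C$, a positive definite matrix. For the limiting distribution we also use, as their proof does, the central limit statement
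$$n^{-1/2}X_o^T\epsilon\to_d N(0,\sigma^2C).\tag{5}$$

**Theorem 1** (Oracle properties; Sharma, Bondell and Zhang, 2010). *If $\lambda_n\to\infty$ and $\lambda_n/\sqrt n\to0$, then any sequence of adaptive PACS estimates has these two properties.*

1. *Consistency in structure identification: $P(\mathcal A_n=\mathcal A)\to1$.*
2. *Asymptotic normality: $\sqrt n(A^*\hat\beta-A^*\beta)\to_dN(0,\sigma^2C^{-1})$.*

The proof shows that, whenever $\lambda_n\to\infty$, we have $P(M_0\hat\beta=0)\to1$ and
$$\hat\beta-\beta=B(X_o^TX_o)^{-1}X_o^T\epsilon+O_p(\lambda_n/n).\tag{6}$$
Neither statement uses (5).

**Remark 1.** Two points in the original assumptions should be made explicit. First, we take standardization to mean that each column of $X$ has squared norm $n$, since columns of norm one would force $C=0$. Only $\mathrm{tr}(X^TX)=O(n)$ is used, and $X^TX/n$ need not converge or be invertible.

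Second, (5) is invoked in the original proof without being listed separately. By (6) it is equivalent to part 2 under the other assumptions, so it cannot be weakened. By the Lindeberg-Feller theorem it holds for independent and identically distributed errors when the largest row norm of $X_o$ is $o(\sqrt n)$. This last condition follows from $X_o^TX_o/n\to C$ if the rows are the first $n$ terms of a fixed sequence.

**Remark 2.** Part 1 needs only $\lambda_n\to\infty$ and $\lambda_n/n\to0$, a range known for the adaptive LASSO (Amann and Schneider, 2018, Theorem 6). Moreover, the proof uses nothing about $M$ except that it is fixed and that the columns of $B$ form a basis of $S$. It therefore applies unchanged to adaptive penalties on any fixed list of linear combinations of the coefficients.

## 4 Extension to Generalized Linear Models

Because Proposition 1 is deterministic, it also applies to a design that depends on the estimate. This reduces the likelihood version of the procedure to least squares. Nothing in this section is needed for Theorem 1.

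Let $(z_k,y_k)$, $k=1,\dots,n$, be independent copies of a pair $(z,y)$ in which $y$ has conditional density $h(y)\exp\{yz^T\beta-\phi(z^T\beta)\}$. Keep the weights of Section 3, and replace the sum of squares in (1) by the convex function
$$\ell(b)=\sum_{k=1}^n\{\phi(z_k^Tb)-y_kz_k^Tb\}.$$
We use the regularity conditions of Zou (2006).

(A) The matrix $J=E[\phi''(z^T\beta)zz^T]$ is finite and positive definite.

(B) For all $b$ in a ball about $\beta$, $|\phi'''(z^Tb)|\le F(z)$, where $E[F(z)\|z\|^3]<\infty$.

**Theorem 2** (Oracle properties for GLMs). *Under (A) and (B), if $\lambda_n\to\infty$ and $\lambda_n/\sqrt n\to0$, then $P(\mathcal A_n=\mathcal A)\to1$ and $\sqrt n(A^*\hat\beta-A^*\beta)\to_dN(0,(B^TJB)^{-1})$.*

Here $B^TJB$ is the Fisher information of the oracle model, so the conclusion is that of Theorem 2 of Sharma, Bondell and Zhang (2010). They state the regularity conditions only for the collapsed vector $B^Tz$, whereas we impose them on $z$.

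## 5 Discussion

The oracle property of the adaptive PACS follows from two comparisons. The inequality $Q(\hat\beta)\le Q(GX\hat\beta)$ places the estimate in the true model, and $Q(\hat\beta)\le Q(G\mathbf y)$ places it within $O_p(\lambda_n/n)$ of the oracle least squares estimate. Zeros, differences and sums are handled together, and ties among the estimates need no attention because the objective is never differentiated. The true restrictions are established before consistency, so estimation error has to be bounded only within the true model. For this reason only the oracle design needs to have full rank.

## Appendix

*Proof of Proposition 1.* Let $b\in S$ and $d=\hat\beta-b$. Expanding the square in $Q(\hat\beta)\le Q(b)$ and using the two penalty bounds that follow (2), we get
$$\|Xd\|^2+s\|M_0\hat\beta\|\le2(\mathbf y-Xb)^TXd+t\|d\|.\tag{7}$$

First take $b=GX\hat\beta$. By (3) with $u=X\hat\beta$, the vector $Xd$ is orthogonal to $X(\beta-b)$, so $(\mathbf y-Xb)^TXd=\epsilon^TXd$. Also, $\hat\beta-M_0^-M_0\hat\beta$ lies in $S$, on which $I-GX$ vanishes. Hence $d=(I-GX)M_0^-M_0\hat\beta$, and $\|d\|\le K\|M_0\hat\beta\|$. Now (7) gives
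$$s\|M_0\hat\beta\|\le K(2\|X^T\epsilon\|+t)\|M_0\hat\beta\|,$$
and (4) forces $M_0\hat\beta=0$.

Next take $b=G\mathbf y$. Then $d\in S$, so $(\mathbf y-Xb)^TXd=0$ by (3), and (7) gives $\|Xd\|^2\le t\|d\|$. Therefore $\|d\|^2=\|GXd\|^2\le t\|G\|^2\|d\|$. □

*Proof of Theorem 1.* We check (4). Standardization gives $\|X\|^2\le np$ and $E\|X^T\epsilon\|^2=\sigma^2np$. For large $n$ the matrix $X_o$ has full column rank, and $\|G\|^2=\|B(X_o^TX_o)^{-1}B^T\|=O(1/n)$. Thus $K=O(1)$ and $\|X^T\epsilon\|=O_p(\sqrt n)$.

For $i\in\mathcal A$, the quantity $m_i^T\tilde\beta$ has a nonzero limit in probability, so $t=O_p(\lambda_n)$. For $i\notin\mathcal A$ it is $O_p(n^{-1/2})$, so $1/s=O_p(\lambda_n^{-1}n^{-1/2})$. Consequently
$$K(2\|X^T\epsilon\|+t)/s=O_p(\lambda_n^{-1}+n^{-1/2})=o_p(1),$$
and Proposition 1 applies with probability tending to one. Its first conclusion is $\mathcal A_n\subseteq\mathcal A$. Its second gives (6), because $G\mathbf y=\beta+G\epsilon$.

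The right side of (6) is $O_p(n^{-1/2}+\lambda_n/n)=o_p(1)$. Hence, with probability tending to one, $m_i^T\hat\beta\neq0$ for every $i\in\mathcal A$, which proves part 1. Multiplying (6) by $\sqrt nA^*$ gives
$$\sqrt n(A^*\hat\beta-A^*\beta)=(X_o^TX_o/n)^{-1}\,n^{-1/2}X_o^T\epsilon+O_p(\lambda_n/\sqrt n),$$
and part 2 follows from (5) and Slutsky's theorem. □

*Proof of Theorem 2.* The score $U=-\nabla\ell(\beta)$ satisfies $U/\sqrt n\to_dN(0,J)$. By (A), (B) and the law of large numbers, $\nabla^2\ell(b)/n\to_pJ$ uniformly on the ball $\|b-\beta\|\le n^{-1/4}$. The assertions below hold with probability tending to one.

On the boundary of this ball, Taylor's theorem gives $\ell(b)-\ell(\beta)\ge c\sqrt n-n^{-1/4}\|U\|$ for a fixed $c>0$. The penalty $R(b)$ is nonnegative, and $R(\beta)\le t\|\beta\|=o_p(\sqrt n)$. The convex function $\ell+R$ is therefore larger everywhere on the boundary than at the center, so its minimizers lie inside the ball. It follows that
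$$H=\int_0^1\nabla^2\ell\big(\beta+r(\hat\beta-\beta)\big)\,dr$$
is positive definite, that $H/n\to_pJ$, and that $\nabla\ell(\hat\beta)=H(\hat\beta-\beta)-U$.

Define $X=(H/2)^{1/2}$, $\epsilon=X^{-1}U/2$ and $\mathbf y=X\beta+\epsilon$. Then $\|\mathbf y-Xb\|^2$ and $\ell(b)$ have the same gradient at $\hat\beta$. For a convex function $f$ differentiable at $\hat\beta$, this point minimizes $f+R$ if and only if $\nabla f(\hat\beta)^T(b-\hat\beta)+R(b)-R(\hat\beta)\ge0$ for all $b$. Hence $\hat\beta$ also minimizes (1) for these data.

We have $\|X\|=O_p(\sqrt n)$, $\|X^T\epsilon\|=O_p(\sqrt n)$ and $X_o^TX_o/n\to_pB^TJB/2$, which is positive definite. The proof of Theorem 1, with its bounds read in probability, now yields $P(\mathcal A_n=\mathcal A)\to1$ and (6). The latter becomes
$$\hat\beta-\beta=B(B^THB)^{-1}B^TU+O_p(\lambda_n/n).$$
Multiplying by $\sqrt nA^*$ and applying Slutsky's theorem completes the proof. □
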